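# A Prophet Inequality for Moments of Real Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gambler who knows every integer moment of $n$ independent non-negative random variables can guarantee only a $\Theta(1/\log n)$ fraction of their expected maximum. The moments of all orders in $(0,1)$, by contrast, determine the distributions. We ask how many exact moments are needed when their orders may be any real numbers, fixed in advance and including $1$. With $k$ orders, the best ratio is
$$\Theta\Big(\min\Big\{1,\frac{\ln(2+k/\ln n)}{\ln n}\Big\}\Big).$$
It is asymptotic to $\ln(k/\ln n)/(2\ln n)$ when $k/\ln n\to\infty$ and $k=n^{o(1)}$. It is $1/2-\Theta(1/\alpha)$ when $k=\lceil n^\alpha\rceil$, for fixed $\alpha\ge1$ and large $n$. These results follow from a theorem about any prescribed set of orders that contains $1$ and has finitely many elements below each bound. There, $k$ is replaced by the sum of $\sin\pi p$ over the known orders $p\in(0,1)$.

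## 1 The Classic Problem

In a prophet game, independent non-negative random variables $X_1,\dots,X_n$ are revealed one at a time. A gambler may keep one of them, but must decide when it appears. The gambler's expected payoff is compared with $\mathbf E X^*$, where $X^*=\max_iX_i$ is the payoff of a prophet who sees all the values in advance.

### Classic results

**Theorem 1** (Krengel and Sucheston 1978, Samuel-Cahn 1984). *A gambler who knows the distributions can obtain $\frac12\mathbf EX^*$ with a single threshold. For $n\ge2$, no stopping rule guarantees a larger fraction.*

### Integer Moments

Lapointe and Zhang 2024 showed that the first $k$ moments of each distribution guarantee no positive fraction independent of $n$. Correa, Cristi, Livanos, Verdugo, and Zhang 2026 proved that the best fraction is $\Theta(1/\log n)$, whether the gambler knows only the means or all the integer moments. Cristi, Russo, and Zhang 2026 extended this barrier to other order statistics and other decision problems.

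### Moments of Real Order

Lapointe and Zhang hide a large value by correcting $k$ moments through an invertible Vandermonde matrix. The matrix stays invertible when $1,\dots,k$ are replaced by any distinct positive orders, so their impossibility result does not depend on the orders being integers. The quantitative barrier does. The function $p\mapsto\mathbf EX^p$ on $(0,1)$ determines the distribution of an integrable $X\ge0$ (see Lin 1992), so enough fractional moments should restore Theorem 1. How many are enough, and which ones?

We answer this in Theorem 12 and Corollary 13. Let $P$ be the set of known orders, with $1\in P$ and finitely many orders below any bound. Put
$$L=\ln n,\qquad \Lambda=\sum_{p\in P\cap(0,1)}\sin\pi p,\qquad W=\frac{L}{\ln(2+\Lambda/L)} .$$

- The best ratio is always $\Theta(1/(1+W))$.
- If $\Lambda/L\to\infty$ and $W\to\infty$, it is $(1+o(1))/(2W)$.
- If $W\to w\in(0,1]$, it is $1/2-\Theta(w)$ for large $n$.

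The integer moments are the case $\Lambda=0$. Fractional moments break their barrier, but slowly. The first $O(\log n)$ of them do not change the order of the ratio. With $(\ln n)^2$ equally spaced orders, the ratio is asymptotic to $\ln\ln n/(2\ln n)$. A constant ratio requires polynomially many orders, and $1/2-\epsilon$ requires $n^{\Theta(1/\epsilon)}$. For comparison, one sample from each distribution already gives $1/2$ (Rubinstein, Wang, and Weinberg 2020).

Several of our tools are borrowed. Blaschke products and duality are standard in proofs of the Müntz–Szász theorem (see Borwein and Erdélyi 1995). The logarithm of $\Lambda$ has a classical counterpart in polynomial approximation with weight $e^{-|x|}$ (Freud, Giroux, and Rahman 1978). The random threshold of Lemma 3 follows El-Yaniv, Fiat, Karp, and Turpin 2001 and Correa et al. 2026. Hard games built from increasing blocks, with a hidden point at which the increase ends, come from Lapointe and Zhang 2024 and Correa et al. 2026. Our contribution is the matching estimates for how large a value a given set of real orders can hide, and the ratios that follow from them.

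## 2 Preliminaries

A *game* consists of $n\ge2$ independent non-negative random variables with finite means, not all almost surely zero. A *set of orders* is a set $P\subset\mathbb R$ such that $1\in P$ and $P\cap(-\infty,c]$ is finite for every $c$. Games $X$ and $Y$ *match* if $\mathbf EX_i^p=\mathbf EY_i^p$ in $[0,\infty]$ for all $i$ and all $p\in P$. We take $0^0=1$, and $0^p=\infty$ for $p<0$.

A *$P$-moment gambler* assigns a possibly randomized stopping rule to each game, and assigns the same rule to matching games. Not stopping pays $0$. Let $\rho_n(P)$ be the supremum, over these gamblers, of the infimum over games of $\mathbf EX_\tau/\mathbf EX^*$, where $\tau$ is the stopping time. Enlarging $P$ cannot decrease $\rho_n(P)$. The letters $c,C$ denote positive constants, which are absolute unless they carry a subscript.

For a game $X$, define
$$M=\max_i\mathbf EX_i,\qquad H_X(t)=\sum_i\mathbf E(X_i-t)^+ .$$
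Let $T(X)$ be the unique solution of $H_X(t)=t$, and let
$$A=\inf\{T(Y):Y\text{ matches }X\}.$$
The number $A$ depends only on the known moments, so the gambler may use it. Let $V(\theta)$ be the expected payoff from keeping the first value greater than $\theta$. The following facts are standard (Samuel-Cahn 1984).

**Lemma 2.** *We have $M/2\le A\le T(X)$ and $\mathbf EX^*\le2T(X)$. For every $\theta\ge0$,*
$$V(\theta)\ge\theta\,\mathbf P(X^*>\theta)+\mathbf P(X^*\le\theta)H_X(\theta).$$
*In particular, $V(A)\ge A$.*

*Proof.* Every matching game $Y$ has $H_Y(t)\ge M-t$, so $T(Y)\ge M/2$. Also $\mathbf EX^*\le t+H_X(t)$ for all $t\ge0$, and we take $t=T(X)$.

The threshold rule earns $\theta$ whenever it stops. It also earns $(X_i-\theta)^+$ if it reaches $X_i$. Reaching $X_i$ is independent of $X_i$ and has probability at least $\mathbf P(X^*\le\theta)$. This gives the displayed bound. Finally, $H_X(A)\ge T(X)\ge A$. □

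**Lemma 3.** *Suppose that $R\ge1$ and that every game satisfies $\sum_i\mathbf P(X_i>RA)\le1/2$. Then $\rho_n(P)\ge1/(\ln R+3)$. In particular, $\rho_n(P)\ge1/(L+5)$ for every $P$.*

*Proof.* By Lemma 2 and the hypothesis,
$$V(A)+\int_A^{RA}V(\theta)\frac{d\theta}\theta+2V(RA)\ \ge\ A+\int_A^{RA}\mathbf P(X^*>\theta)\,d\theta+H_X(RA)\ \ge\ \mathbf EX^* .$$
The weights on the left total $\ln R+3$, so after normalization they define a random threshold. By Markov's inequality and $A\ge M/2$, the choice $R=4n$ always satisfies the hypothesis. □

We write $s=\sigma+i\omega$ for a complex variable. Define
$$b_p(s)=\frac{\sin(\pi(s-p)/2)}{\sin(\pi(s+p)/2)},\qquad \Pi(s)=\prod_{p\in P\cap(0,1)}b_p(s).$$
For $0<p<1$, the poles of $b_p$ are real and lie outside $[0,1]$. Its only zero in the strip $0\le\sigma\le1$ is a simple zero at $p$. The identity $2|\sin(x+iy)|^2=\cosh2y-\cos2x$ gives
$$|b_p(s)|^2=1-\frac{2\sin\pi\sigma\,\sin\pi p}{\cosh\pi\omega-\cos\pi(\sigma+p)}.\tag{1}$$
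When $\Lambda>3L$, we put
$$B=\frac1\pi\ln\frac{\Lambda}{3L}.$$

**Lemma 4.** *Suppose that $\Lambda>3L$, and let $X,Y$ be matching games with $M\le1$. For $0<\sigma<1$, let $\Delta(s)=\sum_i(\mathbf EX_i^s-\mathbf EY_i^s)$, where $0^s=0$. Then $|\Delta(\frac12+i\omega)|\le2n$ for all $\omega$, and*
$$|\Delta(\tfrac12+i\omega)|\le2n^{-2}\qquad\text{for }|\omega|\le B .$$

**Remark.** *Thus the known moments reveal the frequencies up to $B$ in the distribution of $\ln X_i$, weighted by $\sqrt{X_i}$.*

*Proof of Lemma 4.* The function $\Delta$ is analytic in the open strip, is bounded by $2n$ by Jensen's inequality, and vanishes on $P\cap(0,1)$. By (1), $|\Pi|\to1$ at the edges of the strip and at infinity. The maximum principle for $\Delta/\Pi$ therefore gives $|\Delta|\le2n|\Pi|$. On the line $\sigma=1/2$,
$$|b_p|^2=\frac{\cosh\pi\omega-\sin\pi p}{\cosh\pi\omega+\sin\pi p}\le\exp\Big(-\frac{2\sin\pi p}{\cosh\pi\omega}\Big).$$
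Hence $|\Pi|\le\exp(-\Lambda e^{-\pi|\omega|})$, which is at most $n^{-3}$ when $|\omega|\le B$. □

## 3 Special Case: Many Fractional Moments

When $B$ is large compared with $L$, a small amount of multiplicative noise removes all the frequencies that the gambler cannot see. A single threshold then nearly recovers Theorem 1.

**Theorem 5.** *If $\Lambda>3L$ and $B\ge1$, then*
$$\rho_n(P)\ge\frac12-\frac{9L}{2B}-\frac{5}{2n^2}.$$

*Proof.* Let $Y$ match $X$, and scale both games so that $M=1$. Let $N$ be an independent standard normal variable, and put
$$\nu=\sqrt{6L}/B,\qquad Z=e^{\nu N-\nu^2/2},\qquad \tilde H_X(t)=\sum_i\mathbf E(X_iZ-t)^+ .$$
Then $\mathbf EZ=1$ and $\mathbf EZ^{1/2+i\omega}=e^{-\nu^2(1/4+\omega^2)/2}$. For $x\ge0$ and $t>0$, we have
$$(x-t)^+=x-\min(x,t),\qquad \min(x,t)=\frac1{2\pi}\int_{\mathbb R}\frac{x^{1/2+i\omega}\,t^{1/2-i\omega}}{1/4+\omega^2}\,d\omega .$$
The two games have the same means, so Lemma 4 gives
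$$|\tilde H_X(t)-\tilde H_Y(t)|\le\sqrt t\,\sup_\omega|\Delta(\tfrac12+i\omega)|e^{-\nu^2\omega^2/2}\le2\sqrt t\,n^{-2}.$$

Let $\eta=\nu^2/2+\nu\sqrt{6L}\le9L/B$. Then $\mathbf E[Z;Z>e^\eta]=\mathbf P(N>\sqrt{6L})\le n^{-3}$. Splitting according to whether $Z>e^\eta$ gives
$$\tilde H_Y(t)\le e^\eta H_Y(te^{-\eta})+n^{-2}.$$
Jensen's inequality gives $H_X\le\tilde H_X$. At $t=e^\eta T(Y)\ge1/2$, these estimates combine to give
$$H_X(t)\le t+(1+2\sqrt t)n^{-2}\le(1+5n^{-2})t .$$
Since $H_X$ is non-increasing, $T(X)\le(1+5n^{-2})e^\eta T(Y)$. Taking the infimum over $Y$ and using Lemma 2, we obtain
$$V(A)\ge A\ge\frac{e^{-\eta}}{2(1+5n^{-2})}\,\mathbf EX^*\ge\frac{1-\eta-5n^{-2}}2\,\mathbf EX^* .\qquad\square$$

## 4 A Guarantee from Fewer Moments

Gaussian noise loses a constant factor in the exponent. To obtain the sharp constant when $B=o(L)$, we use a kernel that is extremely small on one side only.

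**Lemma 6.** *Let $0<\epsilon<1$, and let $L$ be sufficiently large in terms of $\epsilon$. For every $B_0>0$ there is a continuous probability density $K$ whose Fourier transform is supported in $[-B_0,B_0]$ and which satisfies*
$$\int_{-\infty}^0K\le e^{-L},\qquad\int_0^{u_1}K\ge\frac12,\qquad\text{where }u_1=(1+\epsilon)\frac{2L}{\pi B_0}.$$

**Remark.** *The factor $e^{-i\Theta}$ below is Carleman's quenching function for an interval.*

*Proof of Lemma 6.* By dilation we may assume $B_0=2$. Let $d=L/\pi$, and let $\gamma>0$ be small. For $\operatorname{Im}\xi<0$, define
$$\chi(\xi)=\frac{1-\xi^2}{(1+i\xi/\gamma)^4},\qquad\Theta(\xi)=\frac d2\operatorname{Log}\frac{1+\xi}{1-\xi},\qquad\Gamma=\chi e^{-i\Theta}.$$
The imaginary part of the logarithm lies in $(-\pi,0)$. Thus $\Gamma$ is analytic, bounded, and $O(|\xi|^{-2})$ in the lower half-plane. Its boundary values satisfy $|\Gamma|=|\chi|$ on $(-1,1)$ and $|\Gamma|=e^{-L/2}|\chi|$ on the rest of the real line. Put
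$$F(u)=\int_{-1}^1\Gamma(\xi)e^{i\xi u}\,d\xi,\qquad K=|F|^2/\|F\|_2^2 .$$
The Fourier transform of $K$ is supported in $[-2,2]$.

For $u\le0$, Cauchy's theorem gives $\int_{\mathbb R}\Gamma(\xi)e^{i\xi u}d\xi=0$, so $F(u)=-\int_{|\xi|>1}\Gamma(\xi)e^{i\xi u}d\xi$. We have $\int_{-1}^1|\chi|^2\ge c\gamma$ and $\int_{|\xi|>1}|\chi|^2\le\gamma^8$. Plancherel's theorem therefore gives $\int_{-\infty}^0K\le e^{-L}$ when $\gamma$ is small.

On $(-1,1)$ we have $\chi\,(\Theta'-d)=d\,\xi^2(1+i\xi/\gamma)^{-4}$. Since $\Gamma$ vanishes at $\pm1$, integration by parts and Plancherel's theorem give
$$\int(u-d)^2K(u)\,du=\frac{\int_{-1}^1|\chi'-i\chi(\Theta'-d)|^2}{\int_{-1}^1|\chi|^2}\le C_\gamma+C\gamma^4d^2 .$$
Choose $\gamma$ small and then $L$ large, so that this is at most $\epsilon^2d^2/2$. By Chebyshev's inequality, $K$ has mass at least $1/2$ on $[(1-\epsilon)d,(1+\epsilon)d]$. □

**Theorem 7.** *For every $0<\epsilon<1$, all sufficiently large $n$, and every $P$ with $\Lambda>3L$,*
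$$\rho_n(P)\ge\Big(13+(1+\epsilon)\frac{2L}{\ln(\Lambda/3L)}\Big)^{-1}.$$

*Proof.* Apply Lemma 6 with $B_0=\min(B,L)$. Given $X$, choose a matching game $Y$ with $T(Y)\le2A$, and scale both so that $T(Y)=1/2$. Then $M\le1$, $A\ge1/4$, and
$$\sum_i\mathbf E[Y_i;Y_i>1]\le2H_Y(1/2)=1 .$$
Define $G(0)=0$ and
$$G(x)=\sqrt x\int_0^{\ln4n}K(\ln x-t)\,dt\qquad(x>0).$$
Then $0\le G\le1/n$ on $[0,1]$ and $0\le G(x)\le x$ for $x>1$. Hence $\sum_i\mathbf EG(Y_i)\le2$.

Fourier inversion gives
$$G(x)=\frac1{2\pi}\int_{-B_0}^{B_0}\hat K(\omega)\Big(\int_0^{\ln4n}e^{-i\omega t}dt\Big)x^{1/2+i\omega}\,d\omega,\qquad|\hat K|\le1 .$$
By Lemma 4, replacing $Y$ by $X$ changes the sum of expectations by at most $2L\ln(4n)/(\pi n^2)\le1$. Thus $\sum_i\mathbf EG(X_i)\le3$.

Let $x_1=576e^{u_1}$. If $x_1<x\le4n$, then $G(x)\ge\sqrt x\int_0^{u_1}K\ge12$. It follows that $\sum_i\mathbf P(x_1<X_i\le4n)\le1/4$. Markov's inequality gives $\sum_i\mathbf P(X_i>4n)\le1/4$. So Lemma 3 applies with $R=4x_1$ and yields $\rho_n(P)\ge1/(u_1+11)$. Finally,
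$$u_1\le(1+\epsilon)\frac{2L}{\pi B}+2,\qquad \pi B=\ln(\Lambda/3L).\qquad\square$$

## 5 Existence of the Distributions Needed for the Upper Bounds

We now construct matching distributions, one of which hides a value nearly as large as $e^{2W}$. By duality, this amounts to showing that a combination of the known powers cannot rise too quickly. We estimate such combinations through their Laplace transforms.

Let $P_0=\{0\}\cup(P\cap[0,1])$.

**Lemma 8.** *Let $0<a\le1/4$ and $\kappa=\pi/(1+4a)$. Suppose that $\Phi(s)=\sum_{p\in P_0}c_p/(s-p)$ satisfies $|\Phi(s)|\le1/\operatorname{dist}(\sigma,[0,1])$ whenever $\sigma\notin[0,1]$. Then*
$$\ln|\Phi(s)|\le C_a\big(1+\Lambda e^{-\kappa|\omega|}\big)\qquad\text{whenever }|\omega|\ge1 .$$

*Proof.* Put $\lambda=\min(1,\omega^2)$, and consider the domain
$$D=\{\sigma+i\omega:-a\lambda<\sigma<1+a\lambda\}.$$
Its closure meets the real axis in $[0,1]$. Let
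$$\chi(s)=\Big(\frac{s(1-s)}{(1+s)(2-s)}\Big)^2,\qquad F=\Phi\,\Pi\,\chi .$$
The zeros of $\Pi\chi$ cancel the poles of $\Phi$. So $F$ is analytic on the closure of $D$, vanishes at $0$ and $1$, and tends to $0$ at infinity in $D$.

At a boundary point with $\omega\ne0$, we have $|\Phi|\le1/(a\lambda)$, $|\chi|\le C\lambda$, and $\sin\pi\sigma=-\sin(\pi a\lambda)$. Since $\cosh\pi\omega-1\ge c\lambda e^{\pi|\omega|}$, equation (1) gives $|b_p|^2\le1+Ce^{-\pi|\omega|}\sin\pi p$. Hence
$$\ln|F|\le C_a+C\Lambda e^{-\pi|\omega|}\qquad\text{on }\partial D .$$

Let $U(s)=\operatorname{Re}\sec(\kappa(s-\frac12))$, and write $\kappa(s-\frac12)=x+iy$. On the closure of $D$ we have $|x|\le\frac\pi2\cdot\frac{1+2a}{1+4a}$, so $U$ is harmonic there and $\cos x\ge c_a$. Moreover,
$$U=\frac{\cos x\cosh y}{|\cos(x+iy)|^2},\qquad \cos x\cosh y\le|\cos(x+iy)|\le\cosh y .$$
Thus $c_ae^{-\kappa|\omega|}\le U\le C_ae^{-\kappa|\omega|}$. The maximum principle now gives $\ln|F|\le C_a(1+\Lambda U)$ throughout $D$.

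If $s\in D$ and $|\omega|\ge1$, then $|\chi|\ge1/16$, and (1) gives $\ln|\Pi|\ge-C\Lambda e^{-\pi|\omega|}$. This proves the lemma in $D$. If $s\notin D$ and $|\omega|\ge1$, then $|\Phi|\le1/a$. □

For Lemmas 9–11, fix $0<a<1/20$, and consider a sequence of pairs $(n,P)$ along which
$$n\to\infty,\qquad\Lambda/L\to\infty,\qquad\liminf W>0 .\tag{2}$$
Put
$$\ell=(1-a)L,\qquad q=e^{-\ell},\qquad\delta=e^{-a^2\ell/2},\qquad u_*=(1-10a)\,2W .$$

**Lemma 9.** *For large $n$, the following holds. If $\varphi(u)=\sum_{p\in P_0}c_pe^{pu}$ satisfies $|\varphi(u)|\le q$ for $u\le0$ and $|\varphi(u)|\le e^u$ for $u>0$, then $|\varphi(u)|\le\delta$ for $0\le u\le u_*$.*

*Proof.* All error terms below are uniform in $\varphi$ and $u$. Let $\Phi(s)=\sum_{p\in P_0}c_p/(s-p)$. Then
$$\Phi(s)=-\int_{-\infty}^0\varphi(u)e^{-su}du\quad(\sigma<0),\qquad\Phi(s)=\int_0^\infty\varphi(u)e^{-su}du\quad(\sigma>1).$$
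So $|\Phi|\le e^{-\ell}/|\sigma|$ for $\sigma<0$, and $|\Phi|\le1/(\sigma-1)$ for $\sigma>1$. Set
$$\beta=\frac{1+5a}\pi\ln\frac\Lambda\ell,\qquad\beta'=(1+a)\beta .$$
By (2), $\beta\to\infty$ and $\beta=O(L)$. Also
$$\Lambda e^{-\kappa\beta}=\ell\,(\Lambda/\ell)^{-a/(1+4a)}=o(\ell).$$
Let $Q$ be the rectangle $-1\le\sigma\le2$, $|\omega|\le\beta$. By Lemma 8, $\ln|\Phi|\le o(\ell)$ on its top and bottom sides. On its right side, $|\Phi|\le1$. On the whole line $\sigma=-1$, we have $\ln|\Phi|\le-\ell$.

In the half-plane $\sigma>-1$, consider the harmonic function
$$h(s)=\frac1\pi\Big(\arctan\frac{\beta'-\omega}{\sigma+1}+\arctan\frac{\beta'+\omega}{\sigma+1}\Big),$$
which takes values in $[0,1]$. On the part of $Q$ in this half-plane, $h\ge\frac2\pi\arctan(a\beta/3)=1-o(1)$.

The function $\ln|\Phi|+\ell(1-h)$ is subharmonic in $\Omega=\{\sigma>-1\}\setminus Q$. Its upper limit at each boundary point is at most $o(\ell)$, and it tends to $-\infty$ at infinity. Therefore
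$$\ln|\Phi|\le-\ell(1-h)+o(\ell)\qquad\text{in }\Omega.\tag{3}$$

By the residue theorem,
$$\varphi(u)=\frac1{2\pi i}\oint\Phi(s)e^{su}\,ds,$$
where the contour bounds the rectangle $-1\le\sigma\le a\beta-1$, $|\omega|\le\beta'$. For large $n$, the part of the contour with $\sigma>-1$ lies in $\Omega$. On the top and bottom sides, $1-h\ge1/2$. On the right side, $h$ is largest at $\omega=0$, so
$$1-h\ge\frac2\pi\arctan\frac a{1+a}\ge\frac2\pi a(1-2a).$$
Together with (3) and the bound on the line $\sigma=-1$, this shows that on the whole contour
$$\ln|\Phi|\le-\frac2\pi a(1-2a)\ell+o(\ell).$$

We have $\ln(\Lambda/\ell)\sim L/W$ and $(1-3a)(1-a)/(1+5a)\ge1-9a$. Hence $u_*\le(1-3a)\,2\ell/(\pi\beta)$ for large $n$. For $0\le u\le u_*$, it follows that on the contour
$$\ln|e^{su}|\le a\beta u\le\frac2\pi a(1-3a)\ell .$$
The contour has length $O(L)$. Thus $|\varphi(u)|\le\exp(-\frac2\pi a^2\ell+o(\ell))\le\delta$. □

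**Lemma 10.** *For large $n$ and every $x_0\in(1,e^{u_*}]$, there are probability mass functions $f$ and $g$ on $(0,\infty)$ whose moments of all orders in $P$ are finite and equal, and which satisfy*
$$g(x_0)\ge q,\qquad\sum_{x>1}xf(x)\le3\delta q,\qquad\sum_{x>1,\,x\ne x_0}xg(x)\le3\delta q .$$

**Remark.** *A block of $L/q$ draws from $g$ almost always contains $x_0$. Every other value above $1$, under either distribution, contributes negligibly. Orders above $1$ are corrected by distant atoms, in the spirit of Boas 1939.*

*Proof of Lemma 10.* Let $v(x)=q$ for $0<x\le1$ and $v(x)=x$ for $x>1$. We first find a discrete signed measure $\mu$ on $(0,\infty)$ such that
$$\int x^p\,d\mu=x_0^p\quad\text{for all }p\in P\cup\{0\},\qquad\int v\,d|\mu|\le3\delta,\tag{4}$$
with all integrals absolutely convergent.

Let $P_1$ be the finite set $\{0\}\cup(P\cap(-\infty,1])$, and let $\mathbf m(x)=(x^p)_{p\in P_1}$. We claim that $\mathbf m(x_0)/(2\delta)$ lies in the convex hull of the vectors $\pm\mathbf m(x)/v(x)$, $x>0$.

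Otherwise, separation in finite dimensions gives $\psi(x)=\sum_{p\in P_1}c_px^p$, with coefficients not all zero, such that
$$S:=\sup_{x>0}\frac{|\psi(x)|}{v(x)}\le\frac{\psi(x_0)}{2\delta}.$$
Distinct powers are linearly independent on every interval in $(0,\infty)$, so $S>0$. Since $\psi$ is bounded near $0$, we have $c_p=0$ for $p<0$. Lemma 9, applied to $\psi(e^u)/S$, gives $\psi(x_0)\le\delta S$. This contradicts $\psi(x_0)\ge2\delta S$ and proves the claim. Hence some finitely supported signed measure $\mu_0$ has the required moments of orders in $P_1$ and satisfies $\int v\,d|\mu_0|\le2\delta$.

List the orders in $P\cap[1,\infty)$ as $1=p_0<p_1<\cdots$. Suppose that $\mu_0,\dots,\mu_{j-1}$ have been chosen. By linear independence, there is a finitely supported signed measure on $(1,\infty)$ with these two properties:

- its moments vanish for all orders in $P\cup\{0\}$ below $p_j$;
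- its moment of order $p_j$ is $x_0^{p_j}-\int x^{p_j}d(\mu_0+\dots+\mu_{j-1})$.

Multiply its atoms' positions by $t>1$ and their weights by $t^{-p_j}$. Both properties are preserved, while the absolute moment of order $p_{j-1}$ tends to $0$ as $t\to\infty$. We thus obtain $\mu_j$ with both properties and with $\int x^{p_{j-1}}d|\mu_j|\le\delta2^{-j}$. Since these corrections are supported in $(1,\infty)$, the sum $\mu=\sum_j\mu_j$ converges absolutely in every required moment and satisfies (4).

Write $\mu=\mu^+-\mu^-$, and let $[x]$ denote the unit mass at $x$. Since $v\ge q$, the number $r_0=1-q\mu^+((0,\infty))$ is at least $1-3\delta$, which is non-negative for large $n$. Set
$$f=q\mu^++r_0[1],\qquad g=q[x_0]+q\mu^-+r_0[1].$$
By (4), these have the same total mass, namely $1$, and the same moments of orders in $P$. The stated bounds also follow from (4). □

## 6 General Case: $P$-Moment Gambler

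We first arrange the distributions of Lemma 10 into games.

**Lemma 11.** *Assume (2). Let $J=O(L)$ be a positive integer, and let $r>1$ and $\eta_1>0$. Put $\eta_j=\eta_1r^{j-1}$, and suppose that $1+\eta_J\le e^{u_*}$. Then $\rho'=(1-2/n)\rho_n(P)$ satisfies*
$$\rho'\Big(1+(J-1)\Big(1-\frac1r\Big)\Big)\le1+\frac{1-2\rho'+o(1)}{\eta_1}.$$

*Proof.* Let $f_j,g_j$ be given by Lemma 10 for $x_0=1+\eta_j$. Put $m=\lceil L/q\rceil$. Then $Jm=O(L^2n^{1-a})<n$ for large $n$.

For $1\le j\le J$, game $j$ begins with $J$ blocks of $m$ variables each. The variables in block $i$ have distribution $g_i$ if $i\le j$, and $f_i$ if $i>j$. The last variable $X_n$ equals $n$ with probability $1/n$, and $1/n$ otherwise. All remaining variables equal $1$.

These games match, so a gambler uses the same rule in all of them. Let $z_i$ be the probability that this rule stops in block $i$ of game $J$. Then $\sum_iz_i\le1$. For $i\le j$, the probability of stopping in block $i$ of game $j$ is also $z_i$, because the two games have the same distributions through that block (compare Lemma 2 of Lapointe and Zhang 2024).

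In game $j$, call a value in one of the blocks *stray* if it exceeds $1$, unless it is the value $1+\eta_i$ in a block $i\le j$. The expected sum of the stray values is at most $3Jm\delta q=o(1)$. The event of reaching $X_n$ is independent of $X_n$, and $\mathbf EX_n\le1+1/n$. Thus the expected payoff in game $j$ is at most
$$1+\sum_{i\le j}z_i\eta_i+o(1).$$
Block $j$ contains $1+\eta_j$ with probability at least $1-(1-q)^m\ge1-1/n$. Therefore
$$\mathbf EX^*\ge1+(1-1/n)^2(1+\eta_j)\ge(1-2/n)(2+\eta_j).$$

Suppose that the gambler guarantees the ratio $\rho_0$, and put $\rho_0'=(1-2/n)\rho_0$. For every $j$,
$$\sum_{i\le j}z_i\eta_i\ge\rho_0'\eta_j-(1-2\rho_0'+o(1)),$$
where the error term depends on neither $j$ nor the gambler. Multiply by $1/\eta_j-1/\eta_{j+1}$ for $j<J$ and by $1/\eta_J$ for $j=J$, and add. The left sides add to $\sum_iz_i\le1$. The multipliers add to $1/\eta_1$, and their products with $\eta_j$ add to $1+(J-1)(1-1/r)$. This gives the claimed inequality for $\rho_0'$. Let $\rho_0$ approach $\rho_n(P)$. □

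**Theorem 12.** *Let $W=\ln n/\ln(2+\Lambda/\ln n)$, where $\Lambda=\sum_{p\in P\cap(0,1)}\sin\pi p$.*

*(a) For all $n\ge2$ and all sets of orders $P$,*
$$\frac c{1+W}\le\rho_n(P)\le\frac C{1+W}.$$

*(b) Along any sequence of pairs $(n,P)$ with $\Lambda/\ln n\to\infty$ and $W\to\infty$,*
$$\rho_n(P)=\frac{1+o(1)}{2W}.$$

*(c) Along any sequence with $n\to\infty$ and $W\to w\in(0,1]$, we eventually have*
$$\frac12-15w\le\rho_n(P)\le\frac12-\frac w{75}.$$

*Proof.* We begin with (b). Since $W\le L/\ln2$, we have $n\to\infty$, so (2) holds. The lower bound is Theorem 7, because $\ln(\Lambda/3L)\sim L/W$ and $\epsilon$ is arbitrary. For the upper bound, apply Lemma 11 with
$$\eta_1=e^{aW},\qquad r=1+a,\qquad J=1+\Big\lfloor\frac{(2-22a)W}{\ln(1+a)}\Big\rfloor .$$
Here $J=O(L)$, and $1+\eta_J\le2e^{(2-21a)W}\le e^{u_*}$ eventually. As $\eta_1\to\infty$, the lemma gives
$$\limsup2W\rho_n(P)\le\frac{(1+a)\ln(1+a)}{a(1-11a)}.$$
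Now let $a\to0$.

In (c), condition (2) again holds. We have $L/B\to\pi w$, so Theorem 5 gives the lower bound, since $9\pi/2<15$. For the upper bound, apply Lemma 11 with
$$a=1/40,\qquad J=4,\qquad r=2,\qquad\eta_1=w/8 .$$
This is allowed because $u_*\to3w/2>\ln(1+w)$. Writing $\rho'=1/2-\zeta$, we obtain
$$\frac54-\frac52\zeta\le1+\frac{16\zeta}w+o(1).$$
Hence $\zeta\ge w/(10w+64)-o(1)\ge w/74-o(1)$, which proves the upper bound.

For the lower bound in (a), use Lemma 3 if $\Lambda\le9L$ or if $n$ is below an absolute constant. Otherwise $\ln(\Lambda/3L)\ge\frac14\ln(2+\Lambda/L)$, and Theorem 7 applies with $\epsilon=1/2$.

For the upper bound in (a), part (b) implies that there is an absolute constant $C_0\ge1$ such that $\rho_n(P)\le1/W$ whenever $\Lambda/L\ge C_0$ and $W\ge C_0$. If $\Lambda<C_0L$, add orders from $(0,1)$ until $C_0L\le\Lambda\le C_0L+1$. This does not decrease $\rho_n(P)$, and it changes $W$ by a bounded factor. We may therefore assume $\Lambda\ge C_0L$. In the remaining case $W<C_0$, use $\rho_n(P)\le1$. □

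Let $\rho_{n,k}$ be the supremum of $\rho_n(P)$ over sets of at most $k$ real orders, one of which is $1$.

**Corollary 13.** *Uniformly in $n\ge2$ and $k\ge1$,*
$$\rho_{n,k}=\Theta\Big(\min\Big\{1,\frac{\ln(2+k/\ln n)}{\ln n}\Big\}\Big).$$
*If $k/\ln n\to\infty$ and $\ln k=o(\ln n)$, then*
$$\rho_{n,k}=(1+o(1))\frac{\ln(k/\ln n)}{2\ln n}.$$
*If $k=\lceil n^\alpha\rceil$ for a fixed $\alpha\ge1$, then for large $n$,*
$$\frac12-\frac{15}\alpha\le\rho_{n,k}\le\frac12-\frac1{75\alpha}.$$
*The orders $1/k,2/k,\dots,1$ attain all the lower bounds. The upper bounds remain valid if the gambler also knows every positive integer moment.*

*Proof.* The set $E_k=\{1/k,\dots,k/k\}$ has $\Lambda=\cot(\pi/2k)\ge(k-1)/2$. If $|P|\le k$, then $P\cup E_k\cup\mathbb N$ is a set of orders with $(k-1)/2\le\Lambda\le2k$. Apply Theorem 12 to $E_k$ for the lower bounds, and to $P\cup E_k\cup\mathbb N$ for the upper bounds. In the last case, $W\to1/\alpha$. □

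## 7 Future Work

Theorem 12 leaves the leading constant open when $\Lambda=O(\log n)$. When $W$ tends to a positive constant, it gives bounds but not an exact limiting ratio. We do not know whether that ratio depends on the orders only through $W$.

Our gambler receives exact moments and computes an infimum over all matching games. We make no claim about running time, and it would be useful to know how the ratio degrades when each moment is known to finite precision. One could also let the gambler choose each order after seeing the earlier moments, or allow complex orders, which would give direct access to the frequencies in Lemma 4.

## References

Boas, Ralph P. (1939). "The Stieltjes moment problem for functions of bounded variation". In: *Bulletin of the American Mathematical Society* 45.

Borwein, Peter and Tamás Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.

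Correa, José, Andrés Cristi, Vasilis Livanos, Victor Verdugo, and Jiechen Zhang (2026). "On the Informativeness of Moments in Optimal Stopping". In: *Proceedings of STOC 2026*.

Cristi, Andrés, Matteo Russo, and Jiechen Zhang (2026). "Moment Ambiguity and the Limits of Robust Stochastic Optimization". arXiv:2609.31090.

El-Yaniv, Ran, Amos Fiat, Richard M. Karp, and G. Turpin (2001). "Optimal search and one-way trading online algorithms". In: *Algorithmica* 30.

Freud, Géza, André Giroux, and Qazi I. Rahman (1978). "Sur l'approximation polynomiale avec poids exp(−|x|)". In: *Canadian Journal of Mathematics* 30.

Krengel, Ulrich and Louis Sucheston (1978). "On semiamarts, amarts, and processes with finite value". In: *Probability on Banach Spaces*. Marcel Dekker.

Lapointe, Stefan and Jiechen Zhang (2024). "A Prophet Inequality for the Moment-Knowledge Scenario". Directed Reading Program, McGill University.

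Lin, Gwo Dong (1992). "Characterizations of distributions via moments". In: *Sankhyā, Series A* 54.

Rubinstein, Aviad, Jack Z. Wang, and S. Matthew Weinberg (2020). "Optimal Single-Choice Prophet Inequalities from Samples". In: *Proceedings of ITCS 2020*.

Samuel-Cahn, Ester (1984). "Comparison of Threshold Stop Rules and Maximum for Independent Nonnegative Random Variables". In: *The Annals of Probability* 12.4, pp. 1213–1216.
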